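# The dimension of quasi-monotone graphs and of supremal transport plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Minty, the graph of a monotone operator on $\mathbb R^d$ lies in a Lipschitz manifold of dimension $d$. We determine what remains of this fact for quasi-monotone operators, whose values we normalize to unit length. The largest possible Hausdorff dimension of the graph is $5/2$ if $d=2$ and $d+1$ if $d\ge3$. It is attained by maximal cyclically quasi-monotone operators with $C^1$ potentials, although the Hausdorff measure of that dimension always vanishes. The same sharp bound holds for restrictable solutions of the supremal optimal transport problem, for every smooth nondegenerate cost. In particular, the unique $W_\infty$-optimal plan between positive Hölder densities on uniformly convex domains can be purely unrectifiable.

*Keywords:* quasi-monotone operators, quasi-convex functions, Hausdorff dimension, $L^\infty$ optimal transport, Burgers equation.

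*MSC 2020:* Primary 47H05, 49Q22; Secondary 26B25, 28A78.

## 1 Introduction

Minty [Min62] proved that the graph of a maximal monotone operator on $\mathbb R^d$ is a Lipschitz manifold of dimension $d$. Much of the fine theory of convex functions follows from this fact [AA99]. So does the theorem of McCann, Pass and Warren [MPW12]: if a $C^2$ cost has invertible mixed Hessian, then optimal transport plans lie locally on $d$-dimensional Lipschitz manifolds, whatever the marginals.

De Pascale and Pegon [DP26] recently identified the maximal cyclically quasi-monotone operators on $\mathbb R^d$ with normal cone operators of quasi-convex functions. They also showed that, for the cost $-\langle x,y\rangle$, the graphs of these operators carry the restrictable solutions of the supremal transport problem. These graphs thus play the role that subdifferentials play in classical transport, and we ask how large they are.

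One might expect the dimension $d$ again, since the unit normals to a one-parameter family of convex hypersurfaces depend on $d$ parameters. We show that the sharp bound is larger, and that it is not an integer in the plane.

**Setting and definitions.** Throughout, $d\ge2$, $m:=d-1$, and $\mathbb S$ is the unit sphere of $\mathbb R^d$. A set-valued operator $T\colon\mathbb R^d\multimap\mathbb R^d$ is *cyclically quasi-monotone* if
$$\min_{0\le i<N}\langle x_i^*,x_{i+1}-x_i\rangle\le0\qquad\text{whenever }x_i^*\in T(x_i)\text{ and }x_N=x_0.\tag{CQM}$$
It is *quasi-monotone* if this holds for $N=2$. These conditions ignore the lengths of the $x_i^*$, so the object to measure is the *unit graph*
$$G(T):=\{(x,x^*/|x^*|):x^*\in T(x)\setminus\{0\}\}\subseteq\mathbb R^d\times\mathbb S .$$
For a quasi-convex function $f$, let $\mathrm Nf(x)$ be the normal cone to $\{f\le f(x)\}$ at $x$. We use the following facts.

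**Theorem 1.1** (De Pascale–Pegon [DP26, Proposition 2.5, Theorem A, Corollary 4.2]).

1. *The union of the normal cone operators of a family of sets totally ordered by inclusion is cyclically quasi-monotone.*
2. *An operator $T$ on $\mathbb R^d$ is maximal cyclically quasi-monotone if and only if $T=\mathrm Nf$, where $f\colon\mathbb R^d\to\mathbb R$ is lower semicontinuous and quasi-convex and each of its local minimizers is a strict global minimizer. In that case every $T(x)$ contains a nonzero vector.*

Let $\dim$ denote Hausdorff dimension, and let $\operatorname{cov}(A,\delta)$ be the least number of balls of radius $\delta$ that cover $A$. Set
$$(\kappa_d,q_d):=\begin{cases}(5/2,\,4)&\text{if }d=2,\\ (d+1,\,2)&\text{if }d\ge3.\end{cases}$$
We call a bounded subset $A$ of a Euclidean space *thin* if
$$\sum_{k\ge0}\big(2^{-k\kappa_d}\operatorname{cov}(A,2^{-k})\big)^{q_d}<\infty .$$
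Thin sets are $\mathcal H^{\kappa_d}$-negligible. Subsets, finite unions and Lipschitz images of thin sets are thin.

**Main result.**

**Theorem A.** *The following statements hold.*

1. (Upper bound) *If $T$ is quasi-monotone on $\mathbb R^d$, then every bounded subset of $G(T)$ is thin. In particular, $\mathcal H^{\kappa_d}(G(T))=0$.*
2. (Sharpness) *As $T$ ranges over the maximal cyclically quasi-monotone operators on $\mathbb R^d$, the values of $\dim G(T)$ form exactly the interval $[d,\kappa_d]$. Each value is attained by some $T=\mathrm Nf$ with $f\in C^1(\mathbb R^d)$.*
3. (Optimal rate in the plane) *For every positive sequence $(\varepsilon_j)\in\ell^4$, there are a cyclically quasi-monotone operator $T$ on $\mathbb R^2$ with bounded unit graph, integers $k_1<k_2<\cdots$ and a constant $C$ such that*
$$2^{-5k_j/2}\operatorname{cov}(G(T),2^{-k_j})\ge\varepsilon_j/C\qquad\text{for all }j.$$

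*Remark 1.2 (Origin of the extra dimension).* Away from their minimizer, the potentials in item 2 have a nonvanishing gradient and $C^2$ level sets of positive curvature. The extra dimension comes entirely from the oscillation of the normal from one level set to the next.

**Application to optimal transport.** Let $c$ be a continuous cost and let $\mu,\nu$ be compactly supported probability measures on $\mathbb R^d$. The supremal transport problem is
$$\min\big\{\gamma\text{-}\operatorname{ess\,sup}c\ :\ \gamma\text{ has marginals }\mu\text{ and }\nu\big\}.\tag{1.1}$$
A solution is *restrictable* if each of its nonzero submeasures, once normalized, solves (1.1) between its own marginals. By [CDJ08, Jyl15], a plan is a restrictable solution if and only if its support $\Gamma$ satisfies
$$\max_{0\le i<N}c(x_i,y_i)\le\max_{0\le i<N}c(x_{i+1},y_i)\qquad\text{whenever }(x_i,y_i)\in\Gamma\text{ and }x_N=x_0.\tag{1.2}$$
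A set $\Gamma$ is *$\infty$-monotone* if (1.2) holds for $N=2$.

We say that a $C^2$ cost is *nondegenerate* at a point if, at that point,
$$\det\begin{pmatrix}0&\nabla_yc^{\mathsf T}\\ \nabla_xc&D^2_{xy}c\end{pmatrix}\ne0 .$$
This holds for $|x-y|$ when $x\ne y$, and for $-\langle x,y\rangle$ when $\langle x,y\rangle\ne0$. For $0\le\alpha<1$, set
$$s_2(\alpha):=\frac{5-\alpha}2,\qquad s_d(\alpha):=d-1+\frac2{1+\alpha}\quad(d\ge3).$$
Then $s_d(0)=\kappa_d$, and $s_d$ maps $[0,1)$ onto $(d,\kappa_d]$. Below, $C^{0,0}$ means $C^0$.

**Theorem B.** *Let $c$ be $C^2$ and nondegenerate on a nonempty open set $U\subseteq\mathbb R^d\times\mathbb R^d$.*

1. (Upper bound) *If $\Gamma$ is $\infty$-monotone, then $\Gamma\cap K$ is thin for every compact $K\subseteq U$. In particular, $\mathcal H^{\kappa_d}(\Gamma\cap U)=0$.*
2. (Sharpness) *Assume that $c\in C^\infty(U)$, and let $0\le\alpha<1$. There are a ball $B$, a smooth uniformly convex domain $\Omega$ and a positive probability density $\rho\in C^{0,\alpha}(\overline\Omega)$ with the following property. Between the uniform measure on $B$ and $\rho\,dy$, problem (1.1) has exactly one solution $\gamma$. This solution is restrictable and induced by a homeomorphism. Its support has dimension $s_d(\alpha)$, and $\gamma$ vanishes on every Borel set of smaller dimension.*

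Since $s_d(\alpha)>d$, this plan charges no $d$-rectifiable set, so the optimal map is not Lipschitz on any set of positive measure. By contrast, when $\alpha>0$, the Brenier map between the same marginals is $C^1$ [Caf92]. Corollary 5.1 covers the costs $|x-y|$ and $-\langle x,y\rangle$ including their degenerate points.

*Remark 1.3 (What is left open).* We do not know whether the summability exponent $q_d=2$ is optimal for $d\ge3$. Nor do we claim that $s_d(\alpha)$ is the largest dimension allowed by $C^{0,\alpha}$ densities when $\alpha>0$.

**Related works.** Conditions under which $\infty$-monotone plans are induced by maps were found in [CDJ08, Jyl15, BDK23]. For the integral problem with cost $|x-y|$, optimal plans lie on $(d+1)$-rectifiable sets [Ng26], where the extra dimension is that of the transport rays. We know of no earlier sharp dimension bound for quasi-monotone graphs or $\infty$-monotone sets.

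Our proof connects these objects with the intrinsic Lipschitz graphs of Franchi, Serapioni and Serra Cassano in Heisenberg groups, for which we refer to [Vit22]. The closest earlier results belong to that theory. Kirchheim and Serra Cassano [KS04] constructed an intrinsically regular surface of Euclidean dimension $5/2$ in the first Heisenberg group. Once the connection is made, the bare inequality $\dim\le\kappa_d$ can also be deduced from the dimension comparison theorems of [BRS03, BTW09]. These theorems give neither the vanishing of the critical measure nor examples satisfying (CQM).

Several ideas are borrowed. The approximation in Section 2.2 follows the level set method of Vittone [Vit22]. The exponent $4$ was discovered by Naor and Young [NY22] for the vertical perimeter. Proposition 3.1 is a counterpart of their estimate with a spatial $L^4$ norm, and Section 4.3 adapts the idea of their bumpy surfaces. We prove Proposition 3.1 through a quartic variant of the Kármán–Howarth–Monin identity of Goldman, Josien and Otto [GJO15]. The use of random coefficients to compute the dimension of a Weierstrass graph follows Hunt [Hun98].

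**Structure of the proof and organization of the paper.** Section 2 reduces quasi-monotone graphs to graphs of smooth fields whose components solve Burgers equations with bounded source. Section 3 bounds the covering numbers of such graphs. Section 4 contains the examples and the proof of Theorem A, and Section 5 treats optimal transport. The constant $C$ may change from line to line.

## 2 Quasi-monotone operators and slope sets

We first bring quasi-monotone graphs and $\infty$-monotone sets to a common normal form (Section 2.1), and then regularize it (Section 2.2).

### 2.1 Reduction to slope sets

**Definition 2.1.** A nonempty bounded set $E\subseteq\mathbb R^m\times\mathbb R\times\mathbb R^m$ is a *slope set* if there is $L>0$ such that
$$|p'-p|^2\le L^2\big(|\xi'-\xi|^2+|z'-z-\langle p,\xi'-\xi\rangle|\big)\tag{2.1}$$
for all $(\xi,z,p),(\xi',z',p')\in E$.

**Lemma 2.2.** *If $T$ is quasi-monotone, then $\{(x,x+n):(x,n)\in G(T)\}$ is $\infty$-monotone for the cost $|x-y|$.*

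*Proof.* Given $(x,n),(x',n')\in G(T)$, we may assume by symmetry that $\langle n,x'-x\rangle\le0$. Then $|x+n-x'|^2\ge1+|x-x'|^2\ge1$. ∎

**Proposition 2.3.** *Let $\Gamma$ be bounded and $\infty$-monotone for the cost $|x-y|$, with $\inf_\Gamma|x-y|>0$. Then $\Gamma$ is a finite union of Lipschitz images of slope sets.*

*Proof.* Write the points of $\Gamma$ as $(w-rn,w+rn)$, where $n\in\mathbb S$ and $r$ lies in a compact subset of $(0,\infty)$. For two such points, $\infty$-monotonicity reads
$$4\max\{r,r'\}^2\le|w'-w|^2+|rn+r'n'|^2+2|\langle w'-w,rn+r'n'\rangle|.$$
We have $2\max\{r,r'\}=r+r'+|r'-r|$ and $|rn+r'n'|^2=(r+r')^2-rr'|n'-n|^2$. Hence
$$\begin{aligned}&2(r+r')|r'-r|+rr'|n'-n|^2\\&\qquad\le|w'-w|^2+2(r+r')|\langle n,w'-w\rangle|+2r'|w'-w|\,|n'-n|.\end{aligned}$$
By Young's inequality,
$$|r'-r|+|n'-n|^2\le C\big(|w'-w|^2+|\langle n,w'-w\rangle|\big).\tag{2.2}$$

Split $\Gamma$ into finitely many pieces, on each of which $n_d\ge1/2$ after a rotation. On such a piece, write $w=(\xi,z)$ and $p:=-(n_1,\dots,n_m)/n_d$. The map $n\mapsto p$ is bi-Lipschitz. With $v:=z'-z-\langle p,\xi'-\xi\rangle$, we have $\langle n,w'-w\rangle=n_dv$. Since $p$ and $v$ are bounded, we also have $|w'-w|^2\le C(|\xi'-\xi|^2+|v|)$.

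Thus (2.2) shows that the points $(\xi,z,p)$ form a slope set. It also shows that $r$ is a Lipschitz function of $w$, so the piece is a Lipschitz image of this slope set. ∎

### 2.2 Approximation by smooth fields

**Proposition 2.4.** *Let $E$ be a slope set. There are an integer $\ell$ and a constant $C$ with the following property, where $Q:=[-\ell,\ell]^d$. For every $\varepsilon>0$ there is a smooth map $F\colon\mathbb R^m\times\mathbb R\to\mathbb R^m$, supported in $Q$, such that $E$ lies within distance $\varepsilon$ of the graph of $F|_Q$ and*
$$|F|\le C,\qquad|\partial_{\xi_j}F+F_j\,\partial_zF|\le C\quad(1\le j\le m).\tag{2.3}$$

*Proof.* Let $\eta:=1/(2\sqrt m)$. For $e=(\bar\xi,\bar z,\bar p)\in E$, set
$$\varrho_e(\xi,z,p):=\big(\eta^2|p-\bar p|^2+L^2|\xi-\bar\xi|^2+L^2|z-\bar z-\langle\bar p,\xi-\bar\xi\rangle|\big)^{1/2}.$$
Define $V=(V_1,\dots,V_m)$ by $V_i:=\inf_{e\in E}(\bar p_i+\varrho_e)$. This map is continuous, and (2.1) gives $V(\xi,z,p)=p$ on $E$. It has two further properties.

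(a) $V$ is $\frac12$-Lipschitz in $p$, because each $\varrho_e$ is $\eta$-Lipschitz in $p$.

(b) $V$ is uniformly Lipschitz in $s$ along the lines $s\mapsto(\xi+se_j,z+sp_j,p)$. Indeed, almost everywhere on such a line,
$$\Big|\frac d{ds}\varrho_e^2\Big|\le2L^2|\xi+se_j-\bar\xi|+L^2|p-\bar p|\le(2L+L^2/\eta)\,\varrho_e .$$

Let $\phi$ be a smooth probability density supported near the origin, and set
$$\tilde V(\xi,z,p):=\int V(\xi+a,\ z+b+\langle v,\xi\rangle,\ p+v)\,\phi(a,b,v)\,da\,db\,dv .$$
Taking the arguments of $V$ as integration variables shows that $\tilde V$ is smooth. The transformations over which we average preserve the family of parametrized lines in (b), so $\tilde V$ satisfies (a) and (b) with the same constants. Moreover, $\tilde V\to V$ locally uniformly as the support of $\phi$ shrinks.

Fix a smooth cutoff $\chi(\xi,z)\in[0,1]$, equal to $1$ on the projection of $E$ and supported in a cube $Q=[-\ell,\ell]^d$. Let $F(\xi,z)$ be the fixed point of the contraction $p\mapsto\chi(\xi,z)\tilde V(\xi,z,p)$. It is smooth by the implicit function theorem, it is supported in $Q$, and $|F|\le2\chi|\tilde V(\cdot,\cdot,0)|\le C$. For $(\xi,z,p)\in E$,
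$$|F(\xi,z)-p|\le2|\tilde V(\xi,z,p)-V(\xi,z,p)|,$$
which can be made less than $\varepsilon$. Finally, differentiating the fixed point equation gives
$$(I-\chi D_p\tilde V)(\partial_{\xi_j}F+F_j\partial_zF)=(\partial_{\xi_j}+p_j\partial_z)(\chi\tilde V)\big|_{p=F},$$
and (2.3) follows from (a) and (b). ∎

## 3 The upper bound

By (2.3), each component $F_j$ solves a Burgers equation with bounded source in the variables $(\xi_j,z)$. This yields half a derivative in $z$ (Section 3.1), which controls the graph of $F$ over each vertical line (Section 3.2) and then the whole graph (Section 3.3).

### 3.1 An estimate for the Burgers equation

We write $D_hu(s,z):=u(s,z+h)-u(s,z)$. In this subsection, norms and inner products are taken over $\mathbb R^2$.

**Proposition 3.1.** *Let $u\in C_c^\infty(\mathbb R^2)$ and $g:=\partial_su+u\,\partial_zu$. Then*
$$I:=\int_0^\infty\|D_hu\|_4^4\,\frac{dh}{h^3}\le288\,\|g\|_2^2 .$$

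*Proof.* Let $v=v_h:=D_hu$ and $M(h):=\|v_h\|_4^4$. Viewing $v$ as a function of $(s,z,h)$, we have
$$\partial_zu=\partial_hv-\partial_zv,\qquad\partial_sv+v\,\partial_hv+u\,\partial_zv=D_hg .$$
Multiply the second identity by $v^2$ and integrate in $(s,z)$. The first term contributes $0$ and the second contributes $M'/4$. The third contributes
$$-\frac13\int v^3\partial_zu=-\frac13\int v^3(\partial_hv-\partial_zv)=-\frac{M'}{12}.$$
Therefore $M'(h)=6\langle v_h^2,D_hg\rangle$.

Set $\psi_h:=h^{-1}D_{-h}(v_h^2)$. Since $M(h)\le C_u\min\{h^4,1\}$, the integral $I$ is finite, and $\psi:=\int_0^\infty\psi_h\,dh/h$ converges absolutely in $L^2$. Integration by parts gives
$$I=\frac12\int_0^\infty M'(h)\,\frac{dh}{h^2}=3\langle\psi,g\rangle .\tag{3.1}$$

We now show that the $\psi_h$ are almost orthogonal. Let $a(h):=h^{-1/2}\|v_h\|_4$, so that $I=\int_0^\infty a(h)^4\,dh/h$. Since $D_lv_h=D_hv_l$,
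$$\|D_l(v_h^2)\|_2\le2\|v_h\|_4\|D_lv_h\|_4\le4\|v_h\|_4\|v_l\|_4 .$$
For $0<l\le h$, it follows that
$$|\langle\psi_h,\psi_l\rangle|=\frac1{hl}\big|\langle D_{-h}D_l(v_h^2),v_l^2\rangle\big|\le8\Big(\frac lh\Big)^{1/2}a(h)\,a(l)^3 .$$
Putting $l=\tau h$ and using Hölder's inequality, we obtain
$$\|\psi\|_2^2\le16\int_0^1\frac{d\tau}{\sqrt\tau}\int_0^\infty a(h)\,a(\tau h)^3\,\frac{dh}h\le32\,I .$$
With (3.1), this gives $I\le3\sqrt{32I}\,\|g\|_2$, as claimed. ∎

### 3.2 Covering the graph of a curve

**Lemma 3.2.** *Let $J$ be a compact interval and let $\varphi\colon J\to\mathbb R^m$ be smooth. Set*
$$[\varphi]^4:=\iint_{J\times J}\frac{|\varphi(z')-\varphi(z)|^4}{|z'-z|^3}\,dz\,dz'.$$
*Then, with $C$ depending only on $d$ and $|J|$,*
$$\sum_{k\ge0}\big(2^{-k(\kappa_d-m)}\operatorname{cov}(\operatorname{graph}\varphi,2^{-k})\big)^{q_d}\le C\big(1+[\varphi]^4\big).$$

*Proof.* Write $\Delta\varphi:=|\varphi(z')-\varphi(z)|$ and $\Delta z:=|z'-z|$. Let $\sigma$ be the measure $(\Delta\varphi)^4(\Delta z)^{-3}dz\,dz'$ on $J\times J$. We use the fractional Morrey inequality [GRR70]: for $0<\beta<r-1$ and every interval $I\subseteq J$,
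$$(\operatorname{diam}\varphi(I))^r\le C\,|I|^\beta\iint_{I\times I}\frac{(\Delta\varphi)^r}{(\Delta z)^{2+\beta}}\,dz\,dz'.\tag{3.2}$$
Let $\delta=2^{-k}$.

*Case $d\ge3$.* Here $\kappa_d-m=2$ and $q_d=2$. Proceeding from left to right, cut $J$ into intervals $I_1,\dots,I_n$ with $\operatorname{diam}\varphi(I_i)=\delta$, and a last interval whose image has diameter at most $\delta$. Then $\operatorname{cov}(\operatorname{graph}\varphi,\delta)\le C(n+1/\delta)$. Inequality (3.2) with $(r,\beta)=(5,1)$ gives
$$\delta^2\le C|I_i|^{1/2}\Big(\int_{I_i\times I_i}\frac{\Delta\varphi}\delta\,d\sigma\Big)^{1/2}.$$
Summing over $i$ and applying the Cauchy–Schwarz inequality, we find
$$\big(\delta^2\operatorname{cov}(\operatorname{graph}\varphi,\delta)\big)^2\le C\delta^2+C\int_{\{\Delta\varphi\le\delta\}}\frac{\Delta\varphi}\delta\,d\sigma .$$
The sum of $\Delta\varphi/\delta$ over the dyadic numbers $\delta\ge\Delta\varphi$ is at most $2$, which proves the claim.

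*Case $d=2$.* Here $\kappa_d-m=3/2$ and $q_d=4$. Cut $J$ into at most $C/\delta$ intervals of length at most $\delta$, and let $\omega_i$ be the diameters of their images. Then $\operatorname{cov}(\operatorname{graph}\varphi,\delta)\le C\delta^{-1}(1+\sum_i\omega_i)$. By Hölder's inequality and (3.2) with $(r,\beta)=(4,1/2)$,
$$\begin{aligned}\big(\delta^{3/2}\operatorname{cov}(\operatorname{graph}\varphi,\delta)\big)^4&\le C\delta^2+\frac C\delta\sum_i\omega_i^4\\&\le C\delta^2+C\int_{\{\Delta z\le\delta\}}\Big(\frac{\Delta z}\delta\Big)^{1/2}d\sigma .\end{aligned}$$
We conclude by summing a geometric series as before. ∎

### 3.3 Thinness of slope sets

**Theorem 3.3.** *Every slope set is thin.*

*Proof.* Let $E$ be a slope set. Take $\ell$, $Q$ and $F$ from Proposition 2.4, and let $J:=[-\ell,\ell]$. The constants below do not depend on $\varepsilon$. Apply Proposition 3.1 to $F_j$ in the variables $(\xi_j,z)$, integrate in the other variables, and sum over $j$. This gives
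$$\int_{J^m}[F(\xi,\cdot)]^4\,d\xi\le C.\tag{3.3}$$

Partition $J^m$ into cubes $P$ of side $2^{-k}$. For $\xi\in P$, let $n_k(\xi):=\operatorname{cov}(\operatorname{graph}F|_{P\times J},2^{-k})$. From any point of $P\times J$ we can reach $\{\xi\}\times J$ by following the vector fields $\pm(\partial_{\xi_j}+F_j\partial_z)$ one after another, each for a time at most $2^{-k}$. The coordinate $z$ stays in $J$, because $F$ vanishes for $|z|\ge\ell$. By (2.3), both the point and the value of $F$ change by at most $C2^{-k}$. Hence
$$n_k(\xi)\le C\operatorname{cov}\big(\operatorname{graph}F(\xi,\cdot)|_J,2^{-k}\big).$$
Moreover, $\operatorname{cov}(\operatorname{graph}F|_Q,2^{-k})\le2^{km}\int_{J^m}n_k\,d\xi$. Jensen's inequality, Lemma 3.2 and (3.3) now yield
$$\sum_{k\ge0}\big(2^{-k\kappa_d}\operatorname{cov}(\operatorname{graph}F|_Q,2^{-k})\big)^{q_d}\le C\int_{J^m}\sum_{k\ge0}\big(2^{-k(\kappa_d-m)}n_k\big)^{q_d}d\xi\le C.$$
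When $2^{-k}\ge\varepsilon$, we have $\operatorname{cov}(E,2^{-k})\le C\operatorname{cov}(\operatorname{graph}F|_Q,2^{-k})$. Letting $\varepsilon\to0$ finishes the proof. ∎

## 4 Cyclically quasi-monotone operators with large graphs

We perturb the family of concentric balls by a Weierstrass series (Section 4.1) and compute the dimension of the resulting unit graph (Section 4.2). A separate construction gives the rate in the plane (Section 4.3). Theorem A is assembled in Section 4.4.

### 4.1 An oscillating chain of convex bodies

Fix $\alpha\in[0,1)$ and let $H:=(1+\alpha)/2$. Fix an open ball $B$ with $0\notin\overline B$, and a smooth function $\chi$ on $\mathbb R^d$ that is positive in $B$ and zero elsewhere. Given complex numbers $\zeta_{kj}$ of modulus at most $1$, define for $t>0$ and $\theta\in\mathbb S$
$$W_k(t,\theta):=\frac1{k^22^k}\sum_{j=1}^d\operatorname{Re}\Big(\zeta_{kj}\,e^{i(2^kt+2^{(1-H)k}\theta_j)}\Big),\qquad W:=\sum_{k\ge1}W_k .$$
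Then set
$$h(t,\theta):=t+\varepsilon\chi(t\theta)W(t,\theta),\qquad X:=h\,\theta+\nabla_{\mathbb S}h,\qquad R:=h\,\mathrm{Id}+\nabla^2_{\mathbb S}h,$$
where $R(t,\theta)$ acts on $\theta^\perp$. For all integers $a,b\ge0$,
$$|\partial_t^a\nabla_{\mathbb S}^bW_k|\le C_{a,b}\,k^{-2}\,2^{k(a+b(1-H)-1)},\tag{4.1}$$
and the same holds for $\chi(t\theta)W_k$. Since $H\ge1/2$, the series defining $h$, $\partial_th$, $X$ and $R$ converge uniformly. We fix $\varepsilon>0$ so small that, for every choice of the $\zeta_{kj}$,
$$\frac12\le\partial_th\le2,\qquad\frac t2\,\mathrm{Id}\le R\le2t\,\mathrm{Id}.\tag{4.2}$$

Since $R>0$, the function $h(t,\cdot)$ is the support function of a convex body $K_t$ whose boundary is $C^2$ with positive curvature. The map $X(t,\cdot)$ is the inverse of its Gauss map, and $D_\theta X=R$ [Sch14, Section 2.5]. From (4.1), (4.2) and the bound $\sum_k2^{-Hk}\min\{1,2^k\tau\}\le C\tau^H$, we get for bounded $t,t'$
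$$|X(t,\theta)-X(t',\theta')|\le\pi t\,|\theta-\theta'|+C|t-t'|^H.\tag{4.3}$$

The support functions increase strictly and continuously with $t$, and $K_t$ is the centered ball of radius $t$ when $t$ is small or large. The boundaries $\partial K_t$ therefore partition $\mathbb R^d\setminus\{0\}$, and $X$ is a homeomorphism of $(0,\infty)\times\mathbb S$ onto this set. Outside
$$\mathcal D:=\{(t,\theta):t\theta\in B\}$$
we have $X=t\theta$, so that $X(\mathcal D)=B$. Define
$$f(X(t,\theta)):=t,\qquad f(0):=0,\qquad\Sigma:=\{(X(t,\theta),\theta):t>0,\ \theta\in\mathbb S\}.$$

**Lemma 4.1.** *The function $f^2$ is quasi-convex and $C^1$. The operator $\mathrm Nf=\mathrm N(f^2)$ is maximal cyclically quasi-monotone, and its unit graph is $\Sigma\cup(\{0\}\times\mathbb S)$.*

*Proof.* We have $\{f\le t\}=K_t$ for $t>0$. This gives quasi-convexity and the description of the unit graph. If $x=X(t,\theta)$ and $x'=X(t',\theta')$, then
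$$\langle x'-x,\theta\rangle\le h(t',\theta)-h(t,\theta),\qquad h(t',\theta')-h(t,\theta')\le\langle x'-x,\theta'\rangle .$$
By the mean value theorem, $f$ is differentiable at $x$, with continuous nonzero gradient $\theta/\partial_th(t,\theta)$. Near the origin, $f(x)=|x|$. Thus $f^2$ is $C^1$, the origin is the only local minimizer, and Theorem 1.1(2) applies. ∎

### 4.2 Dimension of the unit graph

Let $\lambda$ be the image of the measure $dt\,d\theta$ on $\mathcal D$ under $(t,\theta)\mapsto(X(t,\theta),\theta)$.

**Proposition 4.2.** *The $\zeta_{kj}$ can be chosen so that $\dim\Sigma=s_d(\alpha)$ and $\lambda$ vanishes on every Borel set of smaller dimension.*

*Proof.* *Upper bound.* By (4.3), a bounded part of $\Sigma$ is covered by $C\delta^{-m-1/H}$ balls of radius $\delta$. If $d\ge3$, then $m+1/H=s_d(\alpha)$.

Suppose that $d=2$. When $\theta$ is fixed and $t$ ranges over an interval of length $\delta$, the point $X(t,\theta)$ stays in a rectangle with sides $2\delta$ and $C\delta^H$. Hence $C\delta^{-2}\delta^{H-1}$ balls suffice, and $3-H=s_2(\alpha)$.

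*Lower bound.* Choose the $\zeta_{kj}$ independently and uniformly in the unit disc. Write $\mathcal D$ as a countable union of compact products $J\times\Theta$, where $J$ is an interval of length at most $1/2$, and fix one of them. For $\theta\in\Theta$ and distinct $t,t'\in J$, set
$$\tau:=|t-t'|,\qquad V:=\nabla_{\mathbb S}W(t,\theta)-\nabla_{\mathbb S}W(t',\theta)\in\theta^\perp .$$
The component of $X(t,\theta)-X(t',\theta)$ along $\theta$ has modulus at least $\tau/2$. Its component in $\theta^\perp$ is $\varepsilon\chi(t\theta)V+O(\tau)$, because $W$ is Lipschitz in $t$. Since $\chi(t\theta)$ has a positive lower bound on $J\times\Theta$,
$$|X(t,\theta)-X(t',\theta)|\ge(\tau+|V|)/C.\tag{4.4}$$

Take $k\ge1$ with $1\le2^k\tau<2$. The contribution of $W_k$ to $V$ is the orthogonal projection onto $\theta^\perp$ of a vector $\sigma\,\Xi$, where
$$\sigma:=2\sin(2^{k-1}\tau)\,k^{-2}2^{-Hk}\ge\frac{\tau^H}{C\log^2(1/\tau)}.$$
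By rotation invariance, the coordinates of $\Xi$ are independent and distributed as $\operatorname{Re}\zeta_{11}$. Thus $\Xi$ has bounded density and bounded support, and so does its projection, uniformly in $\theta$. The other terms of $V$ are independent of $\Xi$. Hence $V$ has density at most $C\sigma^{-m}$ on $\theta^\perp$, and
$$\mathbb E\,(\tau+|V|)^{-s}\le\begin{cases}C\sigma^{-s}&\text{if }0<s<m,\\ C\sigma^{-1}\tau^{1-s}&\text{if }m=1<s.\end{cases}$$
For $d\ge3$ we have $1/H\le m$, and the first bound is integrable in $(t,t')$ when $s<1/H$. For $d=2$, the second bound is integrable when $1<s<2-H$. In both cases the threshold is $s_d(\alpha)-m$.

By (4.4) and Fubini's theorem, the following holds almost surely, for all the products $J\times\Theta$ at once. For almost every $\theta\in\Theta$ and every $0<s<s_d(\alpha)-m$,
$$\iint_{J\times J}|X(t,\theta)-X(t',\theta)|^{-s}\,dt\,dt'<\infty .$$
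Fix such a realization. A measure of finite $s$-energy vanishes on $\mathcal H^s$-null sets [Mat95, Theorem 8.7]. This applies to the image of Lebesgue measure on $J$ under $X(\cdot,\theta)$.

Now let $A$ be a Borel set with $\dim A<s_d(\alpha)$. Choose $0<s<s_d(\alpha)-m$ with $\mathcal H^{s+m}(A)=0$. By Eilenberg's inequality [Mat95, Theorem 7.7], the slice $\{x:(x,\theta)\in A\}$ is $\mathcal H^s$-null for almost every $\theta$. Fubini's theorem then gives $\lambda(A)=0$. Since $\lambda(\Sigma)>0$, we also get $\dim\Sigma\ge s_d(\alpha)$. ∎

### 4.3 The rate in the plane

**Proposition 4.3.** *Let $(\varepsilon_j)\in\ell^4$ be positive, and let $P:=(0,1)^2$. There are functions $u_j\in C_c^\infty(P)$ with $|\partial_su_j+u_j\partial_zu_j|<2$, converging uniformly to a function $u_\infty$, and strictly decreasing dyadic scales $\delta_j$ such that*
$$\operatorname{cov}(\operatorname{graph}u_\infty|_P,\delta_j)\ge\varepsilon_j\delta_j^{-5/2}/C .$$

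*Proof.* After multiplying the sequence by a constant, we may assume that $\sum\varepsilon_j^4\le1/4$. We start from $u_0=0$ and maintain, for $g_j:=\partial_su_j+u_j\partial_zu_j$, the bounds
$$\sup|g_j|<2,\qquad\|g_j\|_2^2\le\sum_{i\le j}\varepsilon_i^4.\tag{4.5}$$

Suppose that $u:=u_{j-1}$ and $g:=g_{j-1}$ are given. Let $\omega(s,z)$ be the value at time $0$ of the solution of $z'=u(s,z)$ through $(s,z)$. It is smooth, with $\partial_s\omega+u\,\partial_z\omega=0$ and $\partial_z\omega>0$.

The open set $P\cap\{|g|<1\}$ has area at least $3/4$. Choose in it finitely many disjoint closed squares $P_i$ of total area at least $1/2$. Take them so small that, on $P_i$, a constant multiple $\omega_i$ of $\omega$ satisfies $1\le\partial_z\omega_i\le2$. Let $\chi_i$ be a smooth function with values in $[0,1]$, supported in $P_i$ and equal to $1$ on the concentric square $P_i'$ of half the side. For a small dyadic $\delta=\delta_j$, set
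$$u_j:=u+\varepsilon_j\delta^{1/2}\sum_i\chi_i\sin(\omega_i/\delta).$$
Since $\partial_s+u\partial_z$ annihilates $\omega_i$,
$$g_j=g+\frac{\varepsilon_j^2}2\sum_i\chi_i^2\,\partial_z\omega_i\,\sin(2\omega_i/\delta)+O(\delta^{1/2}),$$
and $g_j=g$ outside the squares. The middle term is bounded by $\varepsilon_j^2\le1/2$ and is supported in a set of area less than $1$. It tends weakly to $0$ in $L^2$ as $\delta\to0$. Thus (4.5) holds for small $\delta$. By taking the successive scales small enough, we also ensure that $u_j$ converges uniformly to a continuous limit with $|u_\infty-u_j|\le\delta_j$.

On a vertical segment of length $7\delta$ in $P_i'$, the phase $\omega_i/\delta$ increases by more than $2\pi$. The oscillation of $u_\infty$ on this segment is therefore at least $2\varepsilon_j\delta^{1/2}-O(\delta)$, which exceeds $\varepsilon_j\delta^{1/2}$ for small $\delta$. By continuity, the graph over the segment contains at least $\varepsilon_j\delta^{-1/2}/3$ points at mutual distances at least $3\delta$.

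The squares $P_i'$ have total area at least $1/8$. For small $\delta$, they contain $\delta^{-2}/C$ such segments at mutual distances at least $3\delta$, with $C$ an absolute constant. This proves the covering bound. ∎

### 4.4 Proof of Theorem A

*Item 1* follows from Lemma 2.2, Proposition 2.3 and Theorem 3.3.

*Item 2.* If $T$ is maximal cyclically quasi-monotone, then $G(T)$ projects onto $\mathbb R^d$ by Theorem 1.1(2). Together with item 1, this gives $d\le\dim G(T)\le\kappa_d$. The value $d$ is attained for $f(x)=|x|^2$. The values in $(d,\kappa_d]$ are attained by Lemma 4.1 and Proposition 4.2.

*Item 3.* Let $u_j$ be given by Proposition 4.3. The solutions of $z'=u_j(s,z)$ are ordered and satisfy $z''<2$. Hence the hypographs of the functions $s\mapsto z(s)-s^2$ form a chain of convex sets. By Theorem 1.1(1), the field of outer normals
$$T_j(s,z-s^2):=\{(2s-u_j(s,z),\,1)\},\qquad(s,z)\in P,$$
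taken to be empty elsewhere, is cyclically quasi-monotone. Condition (CQM) passes to the limit, so it holds for the operator $T$ defined in the same way from $u_\infty$. Its unit graph is a bi-Lipschitz image of the graph of $u_\infty|_P$, and the conclusion follows. ∎

## 5 Applications to supremal optimal transport

We prove the two items of Theorem B in Sections 5.1 and 5.2, and then turn to the two model costs (Section 5.3).

Fix $(x_0,y_0)\in U$. Nondegeneracy implies that $\nabla_xc$ and $\nabla_yc$ do not vanish on $U$. Set
$$b:=|\nabla_xc|,\qquad n:=-\nabla_xc/b,\qquad\Phi(x,y):=(x,c(x,y),n(x,y)),$$
and let $c_0$ and $n_0$ be the values of $c$ and $n$ at $(x_0,y_0)$. If $v$ is in the kernel of $D_y(c,n)$, then $\langle\nabla_yc,v\rangle=0$ and $D_{xy}^2c\,v$ is parallel to $\nabla_xc$. Nondegeneracy forces $v=0$. Thus $\Phi$ is a local $C^1$ diffeomorphism into $\mathbb R^d\times\mathbb R\times\mathbb S$.

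Choose a product $O$ of small balls around $x_0$ and $y_0$, and constants $b_0,M>0$, such that on $O$ the map $\Phi$ is bi-Lipschitz, $b_0\le b\le2b_0$, and
$$\big|c(x',y)-c(x,y)-b(x,y)\langle n(x,y),x-x'\rangle\big|\le M|x-x'|^2.\tag{5.1}$$

### 5.1 Reduction to the distance cost

*Proof of Theorem B(1).* Set
$$r_0:=\frac{b_0}{4M},\qquad\beta:=\frac{r_0}{2b_0},\qquad r:=\big(r_0^2+\beta(c-c_0)\big)^{1/2}.$$
Shrink $O$ so that $r_0/2\le r\le2r_0$ on it. Then $\beta\le2r/b\le1/M$, and the map $(x,y)\mapsto(x,x+rn)$ is bi-Lipschitz on $O$.

Let $(x,y),(x',y')\in\Gamma\cap O$. By symmetry, we may assume that $c(x',y)\ge\max\{c(x,y),c(x',y')\}$. Evaluate $r,n,b$ at $(x,y)$, and let $r':=r(x',y')$. By (5.1),
$$\begin{aligned}|x+rn-x'|^2-r^2&\ge\frac{2r}b\big(b\langle n,x-x'\rangle+M|x-x'|^2\big)\\&\ge\frac{2r}b\big(c(x',y)-c(x,y)\big)\\&\ge\beta\big(c(x',y')-c(x,y)\big)_+=(r'^2-r^2)_+ .\end{aligned}$$
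So $|x+rn-x'|\ge\max\{r,r'\}$, and the image of $\Gamma\cap O$ is $\infty$-monotone for the distance. By Proposition 2.3 and Theorem 3.3, $\Gamma\cap O$ is thin. Finitely many such sets $O$ cover $K$. ∎

### 5.2 Fractal plans between regular marginals

*Proof of Theorem B(2).* For $(x,\theta)$ in a small compact neighborhood of $(x_0,n_0)$, define the smooth map $Y$ by
$$\Phi(x,Y(x,\theta))=(x,c_0,\theta),\qquad(x,Y(x,\theta))\in O.$$
Differentiating $c(x,Y)=c_0$ gives
$$\langle\nabla_yc,D_xY\,v\rangle=b\,\langle\theta,v\rangle\qquad(v\in\mathbb R^d).\tag{5.2}$$
It also shows that the injective map $D_\theta Y$ sends $\theta^\perp$ onto $(\nabla_yc)^\perp$. For every endomorphism $R$ of $\theta^\perp$, we thus obtain a linear map
$$A(x,\theta,R):=D_xY\,R+D_\theta Y\colon\ \theta^\perp\to(\nabla_yc)^\perp .$$
Let $L$ be a Lipschitz constant of $n$ on $O$. Choose $t_0>0$ so small that $A$ is invertible whenever $\|R\|\le4t_0$, and
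$$\frac{b_0}{8t_0}\ge M+1,\qquad2\pi t_0L\le\frac12.\tag{5.3}$$

Translate the variable $x$ so that $x_0=t_0n_0$. Carry out the construction of Section 4.1 with a small ball $B$ centered at $x_0$. If $B$ is small enough, then on $\overline{\mathcal D}$ we have $t\le2t_0$ and $(X,\theta)$ lies in the domain of $Y$. Define
$$Z(t,\theta):=Y(X(t,\theta),\theta)\quad\text{on }\overline{\mathcal D},\qquad S:=Z\circ X^{-1}\quad\text{on }\overline B.$$
Let $\mu$ be the uniform probability measure on $B$, and set $\nu:=S_\#\mu$ and $\gamma:=(\mathrm{id},S)_\#\mu$. Steps 1–3 hold for every choice of the $\zeta_{kj}$.

*Step 1: optimality and uniqueness.* By construction, $c(x,S(x))=c_0$. Let $x=X(t,\theta)\in\overline B$. The radii of curvature of $K_t$ are at most $4t_0$. By Blaschke's rolling theorem [Sch14, Section 3.2], $K_t$ lies in the ball of radius $4t_0$ centered at $x-4t_0\theta$. Equivalently, $\langle\theta,x-x'\rangle\ge|x-x'|^2/(8t_0)$ for all $x'\in K_t$. With (5.1) and (5.3), this gives
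$$c(x',S(x))\ge c_0+|x-x'|^2\qquad\text{if }x,x'\in\overline B\text{ and }f(x')\le f(x).\tag{5.4}$$
In particular, $S$ is injective, hence a homeomorphism onto its image.

Any plan between $\mu$ and $\nu$ is therefore the law of a pair $(x',S(x))$ in which both $x$ and $x'$ have law $\mu$. Suppose that its cost is at most $c_0$. By (5.4), almost surely either $f(x')>f(x)$ or $x'=x$. Since $f(x')$ and $f(x)$ have the same mean, $x'=x$ almost surely. Thus $\gamma$ is the only solution. The argument applies to any probability measure on $\overline B$ in place of $\mu$, so $\gamma$ is restrictable.

*Step 2: the target measure.* Suppose first that only finitely many $\zeta_{kj}$ are nonzero, so that $X$ and $Z$ are smooth. We have $D_\theta X=R$ and $\langle\theta,\partial_tX\rangle=\partial_th$. Likewise, $D_\theta Z=A(X,\theta,R)$, and $\langle\nabla_yc,\partial_tZ\rangle=b\,\partial_th$ by (5.2). The Jacobians are therefore
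$$J_X=\partial_th\,\det R,\qquad J_Z=\partial_th\,\frac b{|\nabla_yc|}\,|\det A|,$$
where $\det A$ is computed in orthonormal bases. Both are positive.

When all the $\zeta_{kj}$ vanish, $S$ is the map $S_0(x)=Y(x,x/|x|)$. This map does not depend on $B$, and we have just seen that it is a local diffeomorphism at $x_0$. We may thus take $B$ so small that $\Omega:=S_0(B)$ is smooth and uniformly convex. For arbitrary $\zeta_{kj}$, the injective map $S$ agrees with $S_0$ on $\partial B$. By invariance of domain, $S(B)$ is the bounded component of $\mathbb R^d\setminus\partial\Omega$, which is $\Omega$.

For finite sums, the change of variables formula gives
$$\mu=X_\#\Big(\frac{J_X}{|B|}\,dt\,d\theta\big|_{\mathcal D}\Big),\qquad\nu=\rho\,dy|_\Omega,\qquad\rho\circ Z=\frac{|\nabla_yc|\,\det R}{|B|\,b\,|\det A|}.\tag{5.5}$$
The factor $\partial_th$ has canceled, so $\rho\circ Z$ is a smooth positive function of $(X,\theta,R)$ alone. Moreover, the $t$-component of $Z^{-1}$ has gradient $\nabla_yc/(b\,\partial_th)$. Since $\Omega$ is convex,
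$$|t-t'|\le C\,|Z(t,\theta)-Z(t',\theta')|,\tag{5.6}$$
with $C$ independent of the $\zeta_{kj}$.

For general coefficients, truncate the series. The corresponding $X$, $Z$, $R$ and $\partial_th$ converge uniformly on $\overline{\mathcal D}$. The inverses of $X$ and $Z$ converge uniformly too, since the limits are homeomorphisms between the same compact sets. Hence (5.5) and (5.6) remain valid, and $\rho$ is continuous and positive on $\overline\Omega$.

*Step 3: Hölder continuity.* Assume that $\alpha>0$. Let $y=Z(t,\theta)$ and $y'=Z(t',\theta')$, with $\delta:=|y-y'|\le1$, and put $x=X(t,\theta)$ and $x'=X(t',\theta')$. By (4.3) and (5.6),
$$|x-x'|\le2\pi t_0|\theta-\theta'|+C\delta^H.$$
Since $\theta=n(x,y)$, we also have $|\theta-\theta'|\le L(|x-x'|+\delta)$. Using (5.3) to absorb, we obtain
$$|x-x'|+|\theta-\theta'|\le C\delta^H.$$

Regard $R$ as a $d\times d$ matrix that annihilates $\theta$. By (4.1), the contribution of $W_k$ to $R(t,\theta)-R(t',\theta')$ has norm at most
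$$C2^{-\alpha k}\min\big\{1,\ 2^k\delta+2^{(1-H)k}\delta^H\big\}\le C2^{-\alpha k}\min\big\{1,(2^k\delta)^H\big\},$$
where we used $1-H\le H$. As $0<\alpha<H$, these terms sum to at most $C\delta^\alpha$. Thus $(X,\theta,R)$ is an $\alpha$-Hölder function of $y$, and so is $\rho$ by (5.5).

*Step 4: dimension.* Choose the $\zeta_{kj}$ as in Proposition 4.2. The bi-Lipschitz map $(x,\theta)\mapsto(x,Y(x,\theta))$ sends $\Sigma\cap(\overline B\times\mathbb S)$ onto $\operatorname{supp}\gamma$, so $\dim\operatorname{supp}\gamma\le s_d(\alpha)$. By (5.5), $\gamma$ is absolutely continuous with respect to the image of $\lambda$ under this map. It therefore vanishes on all Borel sets of dimension less than $s_d(\alpha)$, which also gives the reverse inequality. ∎

### 5.3 The distance and the inner product

For the cost considered in [DP26], the degenerate set $\{\langle x,y\rangle=0\}$ can carry still larger plans. We set $\kappa_1:=1$.

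**Corollary 5.1.** *Over all compactly supported marginals on $\mathbb R^d$, the largest dimension of the support of a restrictable solution of (1.1) is:*

1. *$\kappa_d$ for the cost $|x-y|$;*
2. *$\kappa_{d-1}+2$ for the cost $-\langle x,y\rangle$, that is, $3$ if $d=2$, $9/2$ if $d=3$, and $d+2$ if $d\ge4$.*

*Proof.* The diagonal has dimension $d$, so item 1 follows from Theorem B.

For item 2, let $\Gamma$ be the support of a restrictable solution. The part of $\Gamma$ where $\langle x,y\rangle\ne0$ has dimension at most $\kappa_d<\kappa_{d-1}+2$. The part where $x=0$ or $y=0$ has dimension at most $d$. The rest is covered by finitely many pieces, on each of which $x_d>0$ after a rotation. On such a piece, we can write uniquely
$$x=a\,(\xi,1),\qquad y=b\,(n,-\langle n,\xi\rangle),\qquad a,b>0,\quad\xi,n\in\mathbb R^{d-1},\quad|n|=1.\tag{5.7}$$
These coordinates are locally bi-Lipschitz, and $\langle x',y\rangle=a'b\,\langle n,\xi'-\xi\rangle$. Condition (1.2) on the piece is therefore equivalent to (CQM) for the pairs $(\xi,n)$. These pairs form a set of dimension at most $\kappa_{d-1}$, by Theorem A if $d\ge3$ and trivially if $d=2$. This proves the upper bound.

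Conversely, let $G$ be a compact set of dimension $\kappa_{d-1}$ in the unit graph of a cyclically quasi-monotone operator on $\mathbb R^{d-1}$. If $d\ge3$, take $\Sigma\cap(\overline B\times\mathbb S)$ from Proposition 4.2, in dimension $d-1$ and with $\alpha=0$. If $d=2$, take $[0,1]\times\{1\}$. The points (5.7) with $(\xi,n)\in G$ and $a,b\in[1,2]$ form a compact set of dimension $\kappa_{d-1}+2$ that satisfies (1.2). Any probability measure with this support is a restrictable solution between its marginals. ∎
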